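# Average case rates of the Generalized Chebyshev Method from a single positive sum

Claude

*Autonomous unpublished manuscript*

**Abstract**

The average case rates of the Generalized Chebyshev Method on convex quadratics were determined in [Cun21; Cun+22] in terms of two exponents, which describe the edges of the spectrum. The proof there rests on the asymptotic theory of orthogonal polynomials. We give a short proof that uses none of this theory. Parseval's identity turns the contribution of one edge into a finite sum of nonnegative terms, and Jensen's inequality joins the two edges. The argument also settles the boundary cases left out of the original statement, and gives the leading constant when the density is asymptotic to a power at each edge.

## 1 Introduction

A worst case bound describes an algorithm on its least favourable input, which can be far from a typical one. For first order methods on quadratic problems the typical behaviour can be computed, because the expected error is the integral of a squared polynomial against the distribution of the eigenvalues.

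[PS20] developed this framework and derived optimal methods from orthogonal polynomials. Methods built on Jacobi polynomials appear in [Bra87], and were studied under power law spectra in [BBG18; VY22].

[Cun21, Theorem 7], published as [Cun+22, Theorem 4.1], gives the rates of the Jacobi method, called there the Generalized Chebyshev Method, when its parameters need not match the spectrum. This is the main new result of that work and the one we reprove. Its proof quotes two theorems: an estimate for weighted integrals of Jacobi polynomials [Sze75, Problem 91], and a weak convergence theorem [Van95]. The first already contains the three regimes of the result.

[Sze75, §7.34] gives the standard route to such estimates. The upper bound comes from integrating pointwise inequalities. Since the polynomials oscillate, the lower bound needs asymptotic formulas, of cosine type inside the interval and of Bessel type at the edge.

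[BG21] is the work closest to ours in method. It treats Gegenbauer polynomials (the case $\alpha=\beta$ below) against Beta weights. For symmetric weights, its Theorem 5 uses a connection formula and orthogonality to write the integral as a sum, whose terms the authors observe to be positive. Their asymptotics are obtained by other means: generating functions, Mellin–Barnes integrals and singularity analysis.

We show that a positive sum of this kind proves the whole theorem. The point is to change the weight at **one edge at a time**. Each term of the sum is then a product of Gamma ratios, and the three regimes are those of $\sum_{j\le t}j^{2a-2}$. Convexity combines the two edges, so the polynomials never have to be estimated inside the interval. The connection formula we need is classical [Sze75, §9.4; AAR99, §7.1], and we include its short derivation.

**Organization** Sections 2 and 3 recall the framework and the method, and Section 4 states the results. Appendices A and B contain the complete proof of the main theorem. Appendix C proves two complements on which that proof does not depend.

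## 2 Average-Case Analysis

Let $\boldsymbol H\in\mathbb R^{d\times d}$ be a random symmetric matrix with eigenvalues $\lambda_1,\dots,\lambda_d\in(0,L]$. We minimize

$$f(\boldsymbol x)=\tfrac12(\boldsymbol x-\boldsymbol x^\star)^\top\boldsymbol H(\boldsymbol x-\boldsymbol x^\star).$$

The *expected spectral distribution* is $\nu=\mathbb E[\frac1d\sum_i\delta_{\lambda_i}]$. The initial error $\boldsymbol x_0-\boldsymbol x^\star$ is independent of $\boldsymbol H$ and isotropic, and we normalize its second moment matrix to $\boldsymbol I/d$.

A first order method with predetermined coefficients satisfies $\boldsymbol x_t-\boldsymbol x^\star=P_t(\boldsymbol H)(\boldsymbol x_0-\boldsymbol x^\star)$, where the *residual polynomial* $P_t$ has degree at most $t$ and $P_t(0)=1$. Averaging first over the initial error gives the formula of [PS20]: for $l\ge0$,

$$\mathcal E_t^{(l)}:=\mathbb E\big[(\boldsymbol x_t-\boldsymbol x^\star)^\top\boldsymbol H^l(\boldsymbol x_t-\boldsymbol x^\star)\big]=\frac1d\,\mathbb E\operatorname{tr}\big(\boldsymbol H^lP_t(\boldsymbol H)^2\big)=\int P_t(\lambda)^2\lambda^l\,d\nu(\lambda).\tag{1}$$

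In particular, $\mathcal E_t^{(1)}=2\,\mathbb E[f(\boldsymbol x_t)-f(\boldsymbol x^\star)]$ and $\mathcal E_t^{(2)}=\mathbb E\|\nabla f(\boldsymbol x_t)\|^2$.

We write $A\lesssim B$ if $A\le CB$, with $C$ depending only on the fixed parameters and on the distribution of $\lambda/L$. We write $A\asymp B$ if $A\lesssim B\lesssim A$, and $A\sim B$ if $A/B\to1$.

## 3 The Generalized Chebyshev Method

Fix $\alpha>-1$. For $s>-1$, let $\langle\cdot,\cdot\rangle_s$ and $\|\cdot\|_s$ be the inner product and norm with weight $w_s(x)=x^s(1-x)^\alpha$ on $(0,1)$. The shifted Jacobi polynomial of degree $k$ is given by Rodrigues' formula [Sze75, (4.3.1)]:

$$J_k^s(x)=\frac{(-1)^k}{k!\,w_s(x)}\frac{d^k}{dx^k}\big[x^{k+s}(1-x)^{k+\alpha}\big],\qquad\text{so that}\quad |J_k^s(0)|=\binom{k+s}{k}.\tag{2}$$

Integrating by parts $k$ times gives, for every polynomial $q$,

$$\langle q,J_k^s\rangle_s=\frac1{k!}\int_0^1q^{(k)}(x)\,x^{k+s}(1-x)^{k+\alpha}\,dx.\tag{3}$$

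Hence the $J_k^s$ are orthogonal for $w_s$. Their coefficients are explicit [Sze75, (4.21.2)]: for $\beta>-1$ and $t\ge1$,

$$J_t^\beta(x)=\frac{\Gamma(t+\alpha+1)}{\Gamma(t+\alpha+\beta+1)}\sum_{i=0}^t\frac{\Gamma(t+i+\alpha+\beta+1)}{i!\,(t-i)!\,\Gamma(i+\alpha+1)}\,(x-1)^i.\tag{4}$$

The proof of the main theorem uses no other fact about Jacobi polynomials.

**Definition 1.** For $\alpha,\beta>-1$, the *Generalized Chebyshev Method* GCM$(\alpha,\beta)$ is the method whose residual polynomials are orthogonal for $\lambda^\beta(L-\lambda)^\alpha$ on $(0,L)$. That is,

$$P_t(\lambda)=J_t^\beta(\lambda/L)\big/J_t^\beta(0).$$

## 4 Robust Average Case Rates

**Assumption 1.** *Under $\nu$, the variable $x=\lambda/L$ has density $r(x)\,x^\xi(1-x)^\tau$ on $(0,1)$, where $\xi,\tau>-1$ and $r$ lies between two positive constants.*

This holds for every density that is continuous and positive on $(0,L)$, of order $\lambda^\xi$ near $0$ and of order $(L-\lambda)^\tau$ near $L$, which is the setting of [Cun21]. Proposition 4.2 below removes all conditions away from the edges.

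We measure the mismatch between the method and the problem by

$$a=\beta-\xi-l,\qquad b=\alpha-\tau,\qquad m=\max\{a,b\}.$$

For real $c$ and $t\ge2$, put

$$G_t(c)=\sum_{j=1}^tj^{2c-2}\asymp\begin{cases}1&\text{if }c<1/2,\\ \log t&\text{if }c=1/2,\\ t^{2c-1}&\text{if }c>1/2.\end{cases}$$

**Theorem 1.** *Under Assumption 1, for all $\alpha,\beta>-1$ and $l\ge0$, GCM$(\alpha,\beta)$ satisfies*

$$\mathcal E_t^{(l)}\asymp L^l\,t^{-2\beta-1}\,G_t(m).$$

*Explicitly,*

$$\mathcal E_t^{(l)}\asymp L^l\begin{cases}t^{-1-2\beta}&\text{if }\alpha<\tau+\frac12\text{ and }\beta<\xi+l+\frac12,\\[2pt] t^{-1-2\beta}\log t&\text{if }\max\{\alpha-\tau,\ \beta-\xi-l\}=\frac12,\\[2pt] t^{2(\max\{\alpha-\beta-\tau,\,-\xi-l\}-1)}&\text{if }\alpha>\tau+\frac12\text{ or }\beta>\xi+l+\frac12.\end{cases}$$

The choices $l=1$ and $l=2$ give equations (100) and (101) of [Cun21, Theorem 7]. The middle case appears there only for $a=b=\frac12$, where $-1-2\beta=-2(\xi+l+1)$. Theorem 1 also covers the cases where one of $a,b$ equals $\frac12$ and the other is smaller.

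The optimality statement [Cun21, Theorem 8] follows in a few lines.

**Corollary 2.** *Under Assumption 1, every method as in Section 2 has $\mathcal E_t^{(l)}\gtrsim L^l\,t^{-2(\xi+l+1)}$, and GCM$(\tau,\xi+l+1)$ attains this rate.*

### 4.1 The constant and the interior of the spectrum

The rates in [Cun21] are written with the symbol $\sim$ and an unspecified constant, while the proof there establishes $\asymp$. The next proposition shows that $\asymp$ is the correct reading under the original hypothesis. It also proves the literal reading when $r$ is continuous up to the edges.

**Proposition 4.1.** *Let Assumption 1 hold.*

*(i) If $r$ extends continuously to $[0,1]$, then $\mathcal E_t^{(l)}\sim\frac12\Gamma(\beta+1)^2L^l\,t^{-2\beta-1}A_t$, where*

$$A_t=\begin{cases}\dfrac1\pi\displaystyle\int_0^1r(x)\,x^{-a-1/2}(1-x)^{-b-1/2}\,dx&\text{if }m<\frac12,\\[10pt] \big[\mathbf 1_{a=m}\,r(0)\kappa(\beta,m)+\mathbf 1_{b=m}\,r(1)\kappa(\alpha,m)\big]\,G_t(m)&\text{if }m\ge\frac12.\end{cases}$$

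*Here a term whose indicator vanishes is omitted, and*

$$\kappa(\gamma,m)=\frac{2\,\Gamma(2m)\,\Gamma(\gamma+1-m)}{\Gamma(m)^2\,\Gamma(\gamma+m)}.$$

*(ii) There is an admissible $r$, continuous on $(0,1]$, for which $t^{2(\xi+l+1)}\mathcal E_t^{(l)}$ has no limit under GCM$(\tau,\xi+l+1)$.*

**Proposition 4.2.** *Theorem 1 and Corollary 2 hold for every probability measure $\nu$ on $(0,L]$ that has a density of order $\lambda^\xi$ in a neighbourhood of $0$ and a density of order $(L-\lambda)^\tau$ in a neighbourhood of $L$.*

## 5 Conclusion

The rates of the Generalized Chebyshev Method follow from one orthogonal expansion and one use of convexity. The expansion also explains the threshold in the theorem: $a=\frac12$ is where the Taylor coefficients of $(1+z)^{-a}$ stop being square summable.

| Proof | Scope | Asymptotic tools |
|---|---|---|
| [Cun21], through [Sze75; Van95] | general $\alpha,\beta$ and density | pointwise bounds, cosine and Bessel asymptotics, weak convergence |
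| [BG21] | $\alpha=\beta$, Beta weights, with higher order terms | Mellin–Barnes integrals, singularity analysis |
| Appendices A and B | general $\alpha,\beta$ and density | $\Gamma(n+u)/\Gamma(n+v)\sim n^{u-v}$ |

Table 1: What each proof needs.

The worst case bounds of [Cun21], and its rates for Nesterov's method, gradient descent and the Laguerre method, are separate results that we have not revisited.

## References

[Sze75] G. Szegő. *Orthogonal Polynomials*. 4th ed. AMS Colloquium Publications 23, 1975.

[Bra87] H. Brakhage. "On ill-posed problems and the method of conjugate gradients". In: *Inverse and Ill-Posed Problems*. 1987.

[Van95] W. Van Assche. "Weak convergence of orthogonal polynomials". In: *Indagationes Mathematicae* 6.1 (1995), pp. 7–23.

[AAR99] G. E. Andrews, R. Askey, and R. Roy. *Special Functions*. Cambridge University Press, 1999.

[BBG18] R. Berthier, F. Bach, and P. Gaillard. "Accelerated gossip in networks of given dimension using Jacobi polynomial iterations". arXiv:1805.08531.

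[PS20] F. Pedregosa and D. Scieur. "Acceleration through spectral density estimation". In: *ICML*. 2020, pp. 7553–7562.

[BG21] J. S. Brauchart and P. J. Grabner. "Weighted $L^2$-norms of Gegenbauer polynomials". arXiv:2103.08303.

[Cun21] L. Cunha. *Average Case Analysis and the polynomial view on first order methods*. Report, September 2021.

[Cun+22] L. Cunha, G. Gidel, F. Pedregosa, D. Scieur, and C. Paquette. "Only tails matter: average-case universality and robustness in the convex regime". In: *ICML*. 2022. arXiv:2206.09901.

[VY22] M. Velikanov and D. Yarotsky. "Tight convergence rate bounds for optimization under power law spectral conditions". arXiv:2202.00992.

## A Connection Coefficients

We use two standard facts. The first is that $\Gamma(n+u)/\Gamma(n+v)\sim n^{u-v}$ as $n\to\infty$. The second is the Chu–Vandermonde identity [AAR99, Corollary 2.2.3]: for $u,v>0$ and an integer $j\ge0$,

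$$\sum_{n=0}^j\frac{(-1)^n}{n!\,(j-n)!}\frac{\Gamma(u+n)}{\Gamma(v+n)}=\binom{v-u+j-1}{j}\frac{\Gamma(u)}{\Gamma(v+j)}.\tag{5}$$

**Lemma 3** (classical)**.** *For $\beta,s>-1$, $t\ge1$ and $0\le k\le t$,*

$$\langle J_t^\beta,J_k^s\rangle_s=\binom{s-\beta}{t-k}B_{t,k},$$

*where*

$$B_{t,k}=\frac{\Gamma(t+\alpha+1)}{\Gamma(t+\alpha+\beta+1)}\cdot\frac{\Gamma(k+s+1)}{k!}\cdot\frac{\Gamma(t+k+\alpha+\beta+1)}{\Gamma(t+k+\alpha+s+2)}.$$

*Proof.* By (3) and the Beta integral,

$$\langle(x-1)^i,J_k^s\rangle_s=(-1)^{i-k}\binom ik\frac{\Gamma(k+s+1)\,\Gamma(i+\alpha+1)}{\Gamma(k+i+\alpha+s+2)},$$

which vanishes for $i<k$. Insert this in (4) and write $i=k+n$. The factors $i!$ and $\Gamma(i+\alpha+1)$ cancel. What remains is the first two factors of $B_{t,k}$ times the sum (5), with

$$j=t-k,\qquad u=t+k+\alpha+\beta+1,\qquad v=2k+\alpha+s+2.$$

For these values $v-u+j-1=s-\beta$, and $\Gamma(u)/\Gamma(v+j)$ is the third factor. □

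The three factors of $B_{t,k}$ are positive Gamma ratios in $t$, in $k$ and in $t+k\in[t,2t]$ respectively. The case $\beta=s$, $t=k$ of the lemma gives the norms. Thus, uniformly in $0\le k\le t$ for the first relation,

$$B_{t,k}\asymp t^{-\beta}(k+1)^s\,t^{\beta-s-1}=\frac{(k+1)^s}{t^{s+1}},\qquad\quad\|J_k^s\|_s^2\sim\frac1{2k}.\tag{6}$$

## B Proofs of Section 4

The substitution $x=\lambda/L$ in (1) produces the factor $L^l$, so from now on $L=1$. Let $X_t$ be a random variable on $(0,1)$ with density $(J_t^\beta)^2w_\beta/\|J_t^\beta\|_\beta^2$. We first treat each edge alone. In the next lemma $a$ and $b$ are free parameters.

**Lemma 4.** *For all real $a<\beta+1$ and $b<\alpha+1$,*

$$\mathbb E\,X_t^{-a}\asymp G_t(a),\qquad\mathbb E\,(1-X_t)^{-b}\asymp G_t(b).$$

*Proof.* The reflection $x\mapsto1-x$ exchanges $\alpha$ and $\beta$, so it suffices to prove the first estimate. Put $s=\beta-a>-1$ and expand $J_t^\beta$ in the orthogonal basis $J_0^s,\dots,J_t^s$. Parseval's identity, Lemma 3 and (6) give

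$$\mathbb E\,X_t^{-a}=\frac{\|J_t^\beta\|_s^2}{\|J_t^\beta\|_\beta^2}=\sum_{k=0}^t\binom{-a}{t-k}^2\rho_{t,k},\qquad\rho_{t,k}:=\frac{B_{t,k}^2}{\|J_t^\beta\|_\beta^2\,\|J_k^s\|_s^2}\asymp\Big(\frac{k+1}t\Big)^{2s+1}.\tag{7}$$

We have $\binom{-a}j=(-1)^j\,\Gamma(j+a)/(\Gamma(a)\,j!)$, unless $a$ is a nonpositive integer, in which case $\binom{-a}j=0$ for large $j$. Hence $\binom{-a}j^2\lesssim(j+1)^{2a-2}$ for every $a$, with $\asymp$ when $a>0$.

For $k\ge t/2$ we have $\rho_{t,k}\asymp1$, so these terms add up to a quantity of order

$$\sum_{0\le j\le t/2}\binom{-a}j^2\asymp G_t(a).$$

(When $a\le0$, both sides are partial sums of convergent series with first term $1$.)

Since $2s+1>-1$, the terms with $k<t/2$ add up to at most a constant times

$$t^{2a-2}\sum_{k<t/2}\Big(\frac{k+1}t\Big)^{2s+1}\lesssim t^{2a-1}\lesssim G_t(a).$$

All terms are nonnegative, so both bounds follow. □

**Theorem 1.** *Under Assumption 1, GCM$(\alpha,\beta)$ satisfies $\mathcal E_t^{(l)}\asymp t^{-2\beta-1}G_t(m)$.*

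*Proof.* The exponents $a=\beta-\xi-l$ and $b=\alpha-\tau$ are in the range of Lemma 4. Let $g(x)=x^{-a}(1-x)^{-b}$, so that $x^l\,d\nu=r\,g\,w_\beta\,dx$. By (1), (2) and (6),

$$\mathcal E_t^{(l)}=N_t\,\mathbb E\big[r(X_t)g(X_t)\big],\qquad N_t:=\frac{\|J_t^\beta\|_\beta^2}{J_t^\beta(0)^2}\sim\tfrac12\Gamma(\beta+1)^2\,t^{-2\beta-1}.\tag{8}$$

As $r\asymp1$, we must show that $\mathbb E\,g(X_t)\asymp G_t(m)$. On $(0,1)$ we have

$$1+g(x)\asymp x^{-a}+(1-x)^{-b},$$

because both sides are of order $1+x^{-a}$ on $(0,\frac12]$ and of order $1+(1-x)^{-b}$ on $[\frac12,1)$. Lemma 4 therefore gives

$$1+\mathbb E\,g(X_t)\asymp G_t(a)+G_t(b)\asymp G_t(m).\tag{9}$$

It remains to remove the $1$, that is, to show that $\mathbb E\,g(X_t)\gtrsim1$. Choose $\varepsilon>0$ so small that $-\varepsilon a$ and $-\varepsilon b$ are less than $\min\{\frac12,\alpha+1,\beta+1\}$. Estimate (9) holds with these exponents in place of $a$ and $b$, and shows that $\mathbb E[g(X_t)^{-\varepsilon}]\lesssim1$. By Jensen's inequality,

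$$\mathbb E\,g(X_t)\ge\big(\mathbb E[g(X_t)^{-\varepsilon}]\big)^{-1/\varepsilon}\gtrsim1.\qquad\square$$

**Corollary 2.** *The optimal rate is $t^{-2(\xi+l+1)}$, and GCM$(\tau,\xi+l+1)$ attains it.*

*Proof.* This tuning has $a=1$ and $b=0$, so Theorem 1 gives the stated rate.

The lower bound is the usual Christoffel function argument. Put $s=\xi+l$, take $\alpha=0$ in the notation of Section 3, and fix $\delta>0$ such that the density of $\nu$ is of order $x^\xi$ on $(0,\delta)$. Let $P$ be any residual polynomial of degree at most $t$, and set $Q(x)=P(\delta x)$. Then $\int P^2x^l\,d\nu\gtrsim\|Q\|_s^2$. Expanding $Q$ in the $J_k^s$ and using Cauchy–Schwarz, (2) and (6), we get

$$1=Q(0)^2\le\|Q\|_s^2\sum_{k=0}^t\frac{J_k^s(0)^2}{\|J_k^s\|_s^2}\asymp\|Q\|_s^2\sum_{k=0}^t(k+1)^{2s+1}\asymp\|Q\|_s^2\;t^{2s+2}.\qquad\square$$

## C Proofs of Section 4.1

Both complements use limits that can be read from the same sum (7).

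**Lemma 5.** *The law of $X_t$ converges to the arcsine law $dx/(\pi\sqrt{x(1-x)})$. For $\frac12\le a<\beta+1$, we have $\mathbb E\,X_t^{-a}\sim\kappa(\beta,a)\,G_t(a)$.*

*Proof.* Let $s=\beta-a$. As $k\to\infty$, uniformly in $t\ge k$, we have $B_{t,k}\sim t^{-\beta}k^s(t+k)^{a-1}$. Hence

$$\rho_{t,k}\sim\phi(k/t),\qquad\phi(u)=4u^{2s+1}(1+u)^{2a-2},\qquad\phi(1)=4^a.$$

Suppose first that $a=-n$ for an integer $n\ge0$. Only the terms of (7) with $t-k\le n$ are nonzero, so

$$\mathbb E\,X_t^n\to4^{-n}\sum_{j=0}^n\binom nj^2=4^{-n}\binom{2n}n.$$

These are the moments of the arcsine law. On a bounded interval, convergence of moments implies convergence in law.

Next let $a=\frac12$, so that $\binom{-a}j^2\sim1/(\pi j)$. Fix a small $\varepsilon>0$. By (7), the terms with $k<(1-\varepsilon)t$ have a bounded sum. In the other terms, $\rho_{t,k}=2+O(\varepsilon)+o(1)$. Letting $t\to\infty$ and then $\varepsilon\to0$ gives $\mathbb E\,X_t^{-1/2}\sim\frac2\pi\log t$, and $\kappa(\beta,\frac12)=\frac2\pi$.

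Finally let $a>\frac12$, and divide (7) by $t^{2a-1}$. Up to a factor $1+o(1)$, the terms with $\varepsilon t\le k\le(1-\varepsilon)t$ form a Riemann sum of $(1-u)^{2a-2}\phi(u)/\Gamma(a)^2$. By (7), the other terms total $O(\varepsilon^{2s+2}+\varepsilon^{2a-1})$ for large $t$. Therefore

$$\frac{\mathbb E\,X_t^{-a}}{t^{2a-1}}\to\frac4{\Gamma(a)^2}\int_0^1u^{2s+1}(1-u^2)^{2a-2}\,du=\frac{2\,\Gamma(s+1)\,\Gamma(2a-1)}{\Gamma(a)^2\,\Gamma(s+2a)}=\frac{\kappa(\beta,a)}{2a-1}.$$

Since $G_t(a)\sim t^{2a-1}/(2a-1)$, this is the claim. □

*Proof of Proposition 4.1.* (i) By (8), we must show that $\mathbb E[r(X_t)g(X_t)]\sim A_t$.

Let $m<\frac12$. For $p>1$ close to $1$, estimate (9) with exponents $pa$ and $pb$ shows that $\mathbb E[g(X_t)^p]$ is bounded. So the variables $r(X_t)g(X_t)$ are uniformly integrable. Since $rg$ is continuous on $(0,1)$, their means converge to the arcsine integral of $rg$, which is $A_t$.

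Let $m\ge\frac12$. By continuity of $r$ at the edges, for every $\varepsilon>0$ there is a $C_\varepsilon$ such that, on $(0,1)$,

$$\big|r(x)g(x)-r(0)x^{-a}-r(1)(1-x)^{-b}\big|\le\varepsilon\big(x^{-a}+(1-x)^{-b}\big)+C_\varepsilon.$$

Take expectations at $X_t$ and divide by $G_t(m)$, which tends to infinity. Note that $G_t(c)=o(G_t(m))$ for $c<m$. Lemmas 4 and 5, with the reflection $x\mapsto1-x$, give the result on letting $t\to\infty$ and then $\varepsilon\to0$.

(ii) Here $g(x)=1/x$. Let $\mu_t$ be the law of $X_t$ reweighted by $1/x$ and normalized to have mass one. By (8),

$$\mathcal E_t^{(l)}=N_t\;\mathbb E[X_t^{-1}]\int r\,d\mu_t.$$

By Lemma 5, $t^{2(\xi+l+1)}N_t\,\mathbb E[X_t^{-1}]$ has a positive limit. It therefore suffices to make $\int r\,d\mu_t$ oscillate.

The measures $\mu_t$ do not depend on $r$ and have no atoms. For each $\varepsilon>0$ they satisfy $\mu_t([\varepsilon,1])\le\varepsilon^{-1}/\mathbb E[X_t^{-1}]\to0$. So we can choose inductively times $t_1<t_2<\cdots$ and disjoint compact intervals $K_i\subset(0,1/i)$, each to the left of the previous one, with $\mu_{t_i}(K_i)\ge\frac34$.

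Take a continuous $r_0:(0,1]\to[1,2]$ that equals $1$ on $K_i$ for odd $i$ and $2$ on $K_i$ for even $i$. Then $\int r_0\,d\mu_{t_i}$ is at most $\frac54$ for odd $i$ and at least $\frac74$ for even $i$. Let $r$ be the multiple of $r_0$ that makes $\nu$ a probability measure. □

*Proof of Proposition 4.2.* Choose $\delta\in(0,\frac12)$ such that the density bounds hold on $U=(0,\delta)\cup(1-\delta,1)$, and let $K=[\delta,1-\delta]$.

The contribution of $U$ to (1) is of order $N_t\,\mathbb E[(g\mathbf 1_U)(X_t)]$. Since $g$ is bounded on $K$, we have $1+g\mathbf 1_U\asymp1+g$. By the arcsine limit in Lemma 5, $\mathbb E[(g\mathbf 1_U)(X_t)]\gtrsim1$. So (9) shows that $U$ contributes a quantity of order $N_tG_t(m)$.

It now suffices to prove that $P_t^2\lesssim N_t$ on $K$, for which we use Sonin's classical function [Sze75, §7.31]. Put $\sigma=x(1-x)$ and $\Lambda=t(t+\alpha+\beta+1)$. The Jacobi differential equation [Sze75, §4.2] reads $(\sigma w_\beta P_t')'=-\Lambda w_\beta P_t$. Define $S=P_t^2+\sigma(P_t')^2/\Lambda$. An integration by parts and a differentiation give, respectively,

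$$\int_0^1S\,w_\beta\,dx=2N_t,\qquad S'=\big[(2\alpha+1)x-(2\beta+1)(1-x)\big]\frac{(P_t')^2}\Lambda.$$

The first identity gives $\min_KS\lesssim N_t$. The second gives $|S'|\lesssim S$ on $K$, uniformly in $t$, so $\max_KS\lesssim\min_KS$ by Grönwall's inequality. Hence $P_t^2\le S\lesssim N_t$ on $K$, and Theorem 1 holds for $\nu$.

The lower bound in Corollary 2 used only the density near $0$, so the corollary holds as well. □
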